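# How Many Landmarks Are Too Many? The Connectivity Threshold of Landmark-Based Graph Construction

Claude

*Autonomous unpublished manuscript*

Landmark-based graph construction samples $p$ landmarks from $n$ data points and links every point to its $r$ nearest landmarks. Taking more landmarks is usually regarded as a way to improve the graph. In this paper, we determine when it breaks the graph apart. For data on $k$ disjoint smooth manifolds of dimension $d\ge2$ and fixed $r\ge2$, the threshold is $p=n^{1-1/m}$, where $m=3r+d-1$. If $p^m/n^{m-1}\to\tau$, the number of components beyond the $k$ true clusters converges to a Poisson variable with mean $\gamma\tau$. The constant $\gamma$ depends only on $d$ and $r$, and not on the manifolds, the density, or the ambient dimension. We also prove that the polynomial threshold is caused by random sampling: farthest-point landmarks give exactly $k$ components up to $p$ of order $n/\log n$.

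## 1. Introduction

Building the affinity graph is a main cost of spectral clustering on large data sets. Anchor graphs [1] and landmark-based graph construction [2] reduce this cost by representing each of $n$ points through its $r$ nearest among $p$ landmarks. Liu, Ye, Wei, and Hu [3] used random landmarks to compress the constrained spectral clustering model of Cucuringu et al. [4]. Their experiments fix $r=3$, while their asymptotic justification [3, Theorem 4] lets $p$ approach $n$.

These two choices pull in opposite directions. Two landmarks are linked only when some data point chooses both, and as $p$ grows there are fewer data points per landmark to supply the links. Each component that breaks off adds a spurious zero eigenvalue to the Laplacian. It is therefore natural to ask how many landmarks can be sampled, for fixed $r$, before a cluster falls apart.

The case $p=n$ is the nearest neighbor graph. In the plane, its connectivity requires $r$ of order $\log n$ [5, 6], and its small components were studied by Falgas-Ravry [7]. For fixed $r$ it has order $n$ components [8]. Bipartite geometric graphs have been analysed when links are given by a fixed radius and the two samples have comparable sizes [9–11]. For $r=2$, the links between landmarks form the competitive Hebbian, or weak witness, graph [12, 13]. To our knowledge, the threshold for fixed $r$ and $p=o(n)$ was not known for any $r,d\ge2$.

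The closest result in mechanism is due to Calka and Chenavier [14]. They showed that the cell of smallest circumradius in a Poisson–Voronoi tessellation is asymptotically a simplex, produced by $d+2$ close points. This is the formal case $r=1$ of our number $m$. Our problem is governed by the volume of a nonconvex region that surrounds an arbitrary set of landmarks. That region can have small volume and large diameter, and excluding such shapes is the main difficulty.

*Our Contribution.* The contributions are as follows:

(i) We prove a deterministic inequality: if a set of landmarks is cut off by a region of small volume, then the landmarks carry a forest whose edge lengths have a small product (Theorem 4).

(ii) We find the threshold $p=n^{1-1/(3r+d-1)}$, the Poisson law at the threshold, and the form of all spurious components (Theorem 8). For example, the threshold on a surface with $r=3$ is $n^{9/10}$.

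(iii) We show that farthest-point selection, which has the same order of cost as the graph construction, permits order $n/\log n$ landmarks (Theorem 15).

Section 2 introduces the model and the tools. Section 3 proves the deterministic inequality. Sections 4 and 5 treat random and farthest-point landmarks, and Section 6 concludes.

## 2. Preliminaries

In this section, we describe the graph, the data model, and the convex geometry that we need. Throughout, $d,r\ge2$ are fixed and
$$m=3r+d-1 .$$
We write $|E|$ for the volume of a region or the size of a finite set, $B(x,R)$ for a closed ball, and "w.h.p." for "with probability tending to one."

### 2.1. Landmark-Based Graph Construction

The landmarks are $p$ of the data points $x_1,\dots,x_n$. Each data point *chooses* its $r$ nearest landmarks in Euclidean distance, with ties broken by index. In particular, a landmark chooses itself. The matrix $\mathbf Z\in\mathbb R^{p\times n}$ is positive at $(j,i)$ when $x_i$ chooses landmark $j$, is zero elsewhere, and has unit column sums. If $\mathbf D$ is the diagonal matrix of its row sums, then
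$$\widehat{\mathbf Z}=\mathbf D^{-1/2}\mathbf Z,\qquad \mathbf W=\widehat{\mathbf Z}^T\widehat{\mathbf Z}.\tag{1}$$
Let $\kappa(n,p)$ be the number of components of the graph of $\mathbf W$, which is the nullity of $\mathbf I-\mathbf W$. We identify a component with its set of landmarks. This set has at least $r$ elements.

For a component $S$, put $\mathbf y=\mathbf D^{1/2}\mathbf 1_S$. Then $\widehat{\mathbf Z}^T\mathbf y$ is the indicator of its data points. If none of them carries a constraint, $\mathbf y$ lies in the kernel of both matrices of the compressed eigenproblem [3, Eq. (12)]. The eigenvectors are then determined only up to adding multiples of $\mathbf y$.

### 2.2. Data Model and Local Charts

Let $\mathcal M\subset\mathbb R^{d'}$ be a compact smooth $d$-dimensional submanifold, with smooth and possibly empty boundary. It has $k$ connected *pieces*. The data are independent with a continuous, strictly positive density $f$ on $\mathcal M$.

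For $o\in\mathcal M$ and small $R$, the *chart* $(o,R)$ is the orthogonal projection $\pi$ of $\mathcal M\cap B(o,R)$ to the tangent space $\mathbb R^d$ at $o$, with $\pi o=0$. It is injective and changes distances and volumes by factors $1+O(R^2)$. The following facts hold uniformly in $o$.

**(C1)** The image lies in a set $H$, which is $\mathbb R^d$ if $B(o,R)$ misses $\partial\mathcal M$ and is a closed half-space otherwise. The image contains all points of $H\cap B(0,R/2)$ farther than $CR^2$ from $\partial H$.

**(C2)** If $\pi x$ is farther than $CR^3$ from the bisector of $\pi a$ and $\pi b$, then $\pi$ preserves the strict order of $|x-a|$ and $|x-b|$.

**(C3)** Two points of $\mathcal M$ at distance $2R$ from $o$ can be joined by a path in $\{x\in\mathcal M:R<|x-o|<3R\}$.

Indeed, $\mathcal M$ is locally the graph of a function $\phi$ with $\|\nabla\phi\|=O(R)$, over a domain whose boundary has bounded curvature. This gives (C1) and, since $d\ge2$, (C3). For (C2), projection changes $|x-a|^2-|x-b|^2$ by
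$$\langle\phi(\pi b)-\phi(\pi a),\,2\phi(\pi x)-\phi(\pi a)-\phi(\pi b)\rangle=O(R^3|a-b|).\tag{2}$$

### 2.3. Convex Geometry

**Lemma 1** (see Gale [15]). *There are $2r+d-1$ unit vectors in $\mathbb R^d$ such that every open half-space bounded by a hyperplane through the origin contains at least $r$ of them.*

**Lemma 2.** *Let $Q\subset\mathbb R^d$ be a convex body with inradius $w$.*

*(1) Its least width is at most $2dw$, and its diameter is at most $C_d|Q|/w^{d-1}$.*

*(2) If $E\subset Q$ has positive volume and $\psi$ is affine, then $\sup_Q|\psi|\le 3d\,(|Q|/|E|)\sup_E|\psi|$.*

These facts are standard. The width bound follows from John's theorem [16], and the diameter bound from a cone over a central section of the inscribed ball. Part (2) is the Remez inequality in degree one. To see it, let $\omega>0$ be the length of $\psi(Q)$. The two cones over any level section show that $\psi$ maps volume on $Q$ to a measure with density at most $d|Q|/\omega$. Thus $\omega\le2d(|Q|/|E|)\sup_E|\psi|$.

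## 3. Geometry of a Separated Set of Landmarks

In this section, we work in flat space and without randomness. We first define the region in which a data point would link two sets of landmarks. Then we show what happens when this region is small.

### 3.1. Problem Formulation

**Definition 3** (split). Let $H$ be $\mathbb R^d$ or a closed half-space. A *split* is a pair $(S,T)$ of disjoint finite subsets of $H$ with $S\ne\emptyset$. Put $N=|S\cup T|$. Let $d_i^S(x)$ be the $i$th smallest distance from $x$ to $S$, or $\infty$ if $|S|<i$, and define $d_i^T$ likewise. Set
$$A_S=\{x\in H:d_r^S(x)\le d_1^T(x)\},\qquad A_T=\{x\in H:d_r^T(x)\le d_1^S(x)\},$$
$$U=H\setminus A_T,\qquad M=U\setminus A_S,\qquad v=|U|,\qquad t=|M|.$$
The set $U$ is the union over $s\in S$ of the sets $U_s=\{x\in H:|x-s|<d_r^T(x)\}$. The *radius* of the split is
$$L=\sup\{|x-s|:s\in S,\ x\in U_s\}.$$
The split is *admissible* if each $s\in S$ has $r-1$ other points of $S$ within distance $2d_1^T(s)$.

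Apart from ties, a point of $A_S$ chooses only from $S$, a point of $A_T$ only from $T$, and a point of the *mixed region* $M$ from both. Each $U_s$ is star-shaped about $s$. It contains the interior of the Voronoi cell $V_s\subset H$ of $s$ with respect to $S\cup T$.

For a forest $F$ with vertices in $S\cup T$, define
$$\Pi(F)=\prod_{\{a,b\}\in F}|a-b|^d .$$
We write $X\lesssim Y$ for $X\le CN^CY$, where $C$ depends only on $d$ and $r$.

**Theorem 4.** *Let $(S,T)$ be admissible with $L<\infty$. Put $\varepsilon=1/((d-1)(2m+1))$ and $\sigma=\min(rd,m-2)$.*

*(1) If $H=\mathbb R^d$, some forest $F$ with $m-1$ edges satisfies*
$$\Pi(F)\lesssim t^{m-1}(t/L^d)^{\varepsilon}.\tag{3}$$

*(2) If $H$ is a half-space, some forest $F$ with $m-2$ edges satisfies*
$$\Pi(F)\lesssim t^{\sigma}L^{d(m-2-\sigma)}.\tag{4}$$

The product $\Pi(F)$ measures how unlikely a forest is among random points. The last factor in (3) will therefore exclude mixed regions that are long or thin.

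### 3.2. Theoretical Analysis

The proof needs two lemmas. The first is a volume form of the fact that the number in Lemma 1 cannot be lowered. Put $j=d$ if $H=\mathbb R^d$, and $j=d-1$ otherwise.

**Lemma 5.** *Let $L<\infty$ and $s\in S$. List $T$ as $b_1,b_2,\dots$ with nondecreasing distances $\beta_i=|b_i-s|$. Then $|T|\ge2r+j-1$ and $\beta_{2r+j-1}\le2L$. Put $\bar\beta=(\beta_{2r}\cdots\beta_{2r+j-1})^{1/j}$.*

*(1) If $H=\mathbb R^d$, then $\bar\beta^{\,d}\lesssim v$.*

*(2) If $H$ is a half-space and $P_s=\{x\in H:|x-s|\le d_1^T(x)\}$ contains a ball of radius $w$, then $w\bar\beta^{\,d-1}\lesssim v$.*

*Proof.* Take $s=0$, and put $\beta_i=\infty$ for $i>|T|$. Let $E$ be the $j$-dimensional space of translations preserving $H$. Choose an orthonormal basis $e_1,\dots,e_j$ of $E$ such that, for $1\le i<j$, the projection of $b_{2r+i-1}$ to $E$ lies in the span of $e_1,\dots,e_i$ whenever that point exists. Consider the box
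$$\Gamma=\Big\{\sum_{i=1}^j\xi_ie_i:\ |\xi_i|<\beta_{2r+i-1}/(2d)\Big\}.$$
Let $x\in\Gamma$, or let $x=\lambda e_j$ with $|\lambda|<\beta_{2r+j-1}/2$. Then $2|\langle x,b_i\rangle|<\beta_i^2$ for all $i\ge2r$. So these $b_i$ are strictly farther than $s$ from both $x$ and $-x$.

Each of the remaining points of $T$, of which there are at most $2r-1$, is strictly farther than $s$ from at least one of $\pm x$. Hence one of $\pm x$ lies in $U_s$. The choice $x=\lambda e_j$ gives $\beta_{2r+j-1}\le2L$. When $j=d$, we also get $v\ge|\Gamma|/2$, which is (1).

For (2), take $z\in P_s$ and $x\in\Gamma$. The function $y\mapsto|y-b|^2-|y|^2$ is affine, is nonnegative at $z$, and is positive at $z/2$ for every $b\in T$. The same argument therefore puts one of $(z\pm x)/2$ in $U_s$. So the section of $U_s$ by $z/2+E$ has $(d-1)$-volume at least $2^{-d}$ times that of $\Gamma$. The heights of $z/2$ above $\partial H$ fill an interval of length at least $w$, and integration gives (2). □

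The second lemma shows that a thin mixed region forces tight groups of landmarks on both of its sides.

**Lemma 6.** *Let $s\in S$, and let $Q$ be a convex body with $s\in Q\subset V_s$ that contains a ball of radius $w$. Let $e$ be a vector of length $\ell\ge w$ with $Q+e\subset H$. Suppose that*
$$|\{x\in Q\cap A_S:\ x+e\in A_T\}|\ge|Q|/2,\tag{5}$$
*and put $\mu=|M\cap(Q+[0,1]e)|/|Q|$. Then there are $r$-element sets $S'\subset S$ and $T'\subset T$ such that*

*(1) $\langle b-s,e\rangle>0$ for all $b\in T'$;*

*(2) $|y-s|\lesssim\ell$ for all $y\in S'\cup T'$;*

*(3) $S'$ and $T'$ both have diameter $\lesssim\mu\ell^2/w$.*

*Proof.* When $\langle b-a,e\rangle\ne0$, the line $x+\lambda e$ meets the bisector of $a$ and $b$ at
$$\lambda_{ab}(x)=\frac{|x-b|^2-|x-a|^2}{2\langle b-a,e\rangle}.$$
This is an affine function of $x$, and its gradient has norm at least $1/\ell$.

By Fubini's theorem, the length of $\{\lambda\in[0,1]:x+\lambda e\in M\}$ has average at most $\mu$ over $Q$. Hence the points of the set in (5) for which this length is at most $4\mu$ have volume at least $|Q|/4$. Take such a point $x$ lying on no bisector.

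Let $\lambda_1\in[0,1]$ be the first parameter with $x+\lambda_1e\in A_T$. Let $\lambda_0\in[0,\lambda_1]$ be the last with $x+\lambda_0e\in A_S$. The segment between these points lies in $M$, so $\lambda_1-\lambda_0\le4\mu$. Let $S'$ consist of $r$ points of $S$ nearest to $x+\lambda_0e$, and $T'$ of $r$ points of $T$ nearest to $x+\lambda_1e$.

For $a\in S'$ and $b\in T'$, the affine function $\lambda\mapsto|x+\lambda e-b|^2-|x+\lambda e-a|^2$ is nonnegative at $\lambda_0$, nonpositive at $\lambda_1$, and not identically zero. Thus $\lambda_{ab}(x)\in[\lambda_0,\lambda_1]$. With $s$ in place of $a$, the function is positive at $0$ and nonpositive at $\lambda_1$. This gives (1) and $\lambda_{sb}(x)\in[0,1]$.

One pair $(S',T')$ occurs on a set of volume at least $|Q|/(4N^{2r})$. Fix it. Lemma 2(2) shows that, everywhere on $Q$,
$$|\lambda_{sb}|,\ |\lambda_{ab}|\lesssim1,\qquad|\lambda_{ab}-\lambda_{a'b'}|\lesssim\mu\qquad(a,a'\in S';\ b,b'\in T').\tag{6}$$
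Evaluating at $s$, we see that all these bisectors pass within distance $\lesssim\ell$ of $s$. This gives (2), first for $b$ and then for $a$.

Finally, write $\lambda=\lambda_{ab}$ and $\lambda'=\lambda_{ab'}$, with gradients $g$ and $g'$. By (6) and (2), we have $|g-g'|\lesssim\mu/w$ and $|\lambda(a)-\lambda'(a)|\lesssim\mu\ell/w$. Reflection in the bisector gives $b=a-2\lambda(a)g/|g|^2$, and similarly for $b'$. Using $\big|g/|g|^2-g'/|g'|^2\big|=|g-g'|/(|g||g'|)$, we obtain
$$|b-b'|\le|a-b|\,\frac{|g-g'|}{|g'|}+\frac{2|\lambda(a)-\lambda'(a)|}{|g'|}\lesssim\frac{\mu\ell^2}{w}.$$
Reflecting a fixed $b$ instead bounds $|a-a'|$ in the same way. □

**Corollary 7.** *Suppose that all distances in $S\cup T$ are at least $\delta$. If $a\in S$, $b\in T$, and $\ell=|a-b|$, then $|M\cap B(a,2\ell)|\gtrsim\delta^{d+2}/\ell^2$.*

*Proof.* Put $e=b-a$. Let $Q$ be a half of $B(a,\delta/4)$, taken on the side away from $\partial H$ if there is a boundary. The sets $Q$ and $Q+e$ are disjoint and lie in $H$. Also $Q\setminus M\subset A_S$ and $(Q+e)\setminus M\subset A_T$. If $|M\cap B(a,2\ell)|\ge|Q|/2$, we are done because $\delta\le\ell$. Otherwise (5) holds, and Lemma 6(3) with $w=\delta/8$ gives $\delta\lesssim\mu\ell^2/\delta$, which is the claim. □

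*Proof of Theorem 4.* Put $\theta=t/v\le1$.

*Step 1: completing a forest.* Fix $s\in S$. Consider the star joining $s$ to the $r-1$ points given by admissibility and then to $b_1,\dots,b_{2r+j-1}$. Its $3r+j-2$ edge lengths are bounded by the nondecreasing sequence $2\beta_1,\dots,2\beta_1,2\beta_2,\dots,2\beta_{2r+j-1}$.

Let $F_0$ be any forest with $J\le3r-2$ edges. Add the star edges in order, skipping those that close a cycle, until there are $3r+j-2$ edges. At most $J$ edges are skipped, since any $i$ star edges have rank $i$. So the $i$th added edge is bounded by term $J+i$ of the sequence. At least $j$ edges are added, and hence their geometric mean is at most $2\bar\beta$. The resulting forest satisfies
$$\Pi(F)\lesssim\Pi(F_0)\,\bar\beta^{\,d(3r+j-2-J)}.\tag{7}$$

*Step 2: the thin case.* Call the split *thin* if $\theta\le1/(8N)$, and assume this for the present step. Since $U\setminus M\subset\bigcup_{s\in S}V_s$, some cell $Q=V_s$ has $v/(2N)\le|Q|\le v$. Moreover, $|Q\setminus A_S|\le t\le|Q|/4$. Let $w$ be the inradius of $Q$, and put $\alpha=v/w^d\gtrsim1$.

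Let $u$ be a unit vector with $H+u\subset H$, and let $\ell(u)$ be the length of the longest chord of $Q$ parallel to $u$. The translates $Q+i\ell(u)u$, $1\le i\le8N$, have disjoint interiors. One of them meets $U$ in volume at most $v/(8N)\le|Q|/4$. Thus Lemma 6 applies in direction $u$, with $\mu\lesssim\theta$ and $\ell\lesssim\ell(u)$. By Lemma 2(1), $\ell(u)\lesssim\alpha w$ for all $u$, and $\ell(\pm u_0)\le2dw$ for a direction $u_0$ of least width.

*Step 3: proof of (1).* Let $\Pi_*$ be the minimum of $\Pi$ over forests with $m-1$ edges. By (7) and Lemma 5(1),
$$\Pi_*\lesssim v^{m-1}\,\Pi(F_0)/v^{J}.\tag{8}$$

In the thin case, apply Lemma 6 in directions $u_0$ and $-u_0$. We obtain $r$-element sets $S'\subset S$ and $T^+,T^-\subset T$ of diameter $\lesssim\theta w$. They are disjoint by Lemma 6(1). Their spanning trees form a forest $F_0$ with $3r-3$ edges, each contributing a factor $\lesssim\theta^d/\alpha$ to (8).

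Choose $b^\pm\in T^\pm$. As $d\ge2$, some unit vector $u$ has $\langle b^\pm-s,u\rangle\le0$ for both signs. In this direction, Lemma 6 gives an $r$-element subset of $T$ with diameter $\lesssim\theta\alpha^2w$ that contains neither $b^+$ nor $b^-$. It differs from both $T^+$ and $T^-$, so two of its points are not connected in $F_0$. We may add the edge between them, which contributes a factor $\lesssim\theta^d\alpha^{2d-1}$.

Take the better of the two forests, and use $\min(1,y)\le y^{1/(2d)}$. This gives
$$\Pi_*\lesssim v^{m-1}\theta^{3d(r-1)+1/2}\alpha^{4-3r}\lesssim t^{m-1}\theta^{1/2},\tag{9}$$
because $3d(r-1)-(m-1)=3(r-1)(d-1)-d-1\ge0$. If the split is not thin, then $\theta\gtrsim1$, and the final bound in (9) follows from (8) with $F_0$ empty. In particular, $t>0$ in all cases.

Next, choose $s\in S$ and $x\in U_s$ with $|x-s|\ge L/2$. Delete the at most $r-1$ points of $T$ that are at least as close to $x$ as $s$ is. The points strictly closer to $s$ than to the rest of $T$ form a convex subset of $U_s$. It contains $x$ and the open ball of radius $\beta_1/2$ about $s$. Hence $L\beta_1^{d-1}\lesssim v$. Taking the single edge $\{s,b_1\}$ as $F_0$ in (8), we get
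$$\Pi_*\lesssim v^{m-1}(v/L^d)^{1/(d-1)}\le t^{m-1}\theta^{-m}(t/L^d)^{1/(d-1)}.\tag{10}$$
The geometric mean of (9) and (10), with weights $2m/(2m+1)$ and $1/(2m+1)$, is (3).

*Step 4: proof of (2).* We first find $s$, a ball of radius $w$ in $P_s$, and a forest $F_0$ with $r\le J\le2r-1$ edges such that $\Pi(F_0)\lesssim\theta^\sigma w^{dJ}$.

In the thin case, choose the sign of $u_0$ so that $H+u_0\subset H$. Take spanning trees of the two sets from Lemma 6 and one edge between them. This works because $2d(r-1)\ge rd\ge\sigma$. Otherwise, take any $s\in S$, put $w=\beta_1/4$, and use the first $r$ star edges.

Put $z=\max(w,\bar\beta)\le2L$. Lemma 5(2) and $w^d\lesssim v$ give $wz^{d-1}\lesssim v$. Since $dJ\ge\sigma$, (7) yields
$$\Pi(F)\lesssim\theta^\sigma w^\sigma z^{d(m-2)-\sigma}=(\theta wz^{d-1})^\sigma z^{d(m-2-\sigma)}\lesssim t^\sigma L^{d(m-2-\sigma)}.\qquad\square$$

## 4. Landmark-Based Graph with Random Landmarks

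In this section, the landmarks are sampled uniformly from the data. By exchangeability, we take them to be $x_1,\dots,x_p$.

### 4.1. Threshold Formulation

For $y_1=0$ and $y_2,\dots,y_m\in\mathbb R^d$, consider the split $S=\{y_1,\dots,y_r\}$, $T=\{y_{r+1},\dots,y_m\}$ in $H=\mathbb R^d$. Let $\Omega$ be the set of configurations for which $L<\infty$ and no $y_i$ lies in $M$. Define
$$\gamma=\frac1{r!\,(m-r)!}\int_\Omega e^{-|M|}\,dy_2\cdots dy_m.\tag{11}$$

**Theorem 8.** *We have $0<\gamma<\infty$. If $p\to\infty$ and $p^m/n^{m-1}\to\tau\in(0,\infty)$, then*
$$\kappa(n,p)-k\ \longrightarrow\ \mathrm{Poisson}(\gamma\tau)\quad\text{in distribution}.\tag{12}$$
*W.h.p. each piece of $\mathcal M$ has one main component. Every other component has exactly $r$ landmarks, and its data points lie in a ball of radius $n^{-1/d}(\log n)^{O(1)}$.*

The proof shows that each spurious component consists of $r$ landmarks shielded by $2r+d-1$ others, as in Lemma 1.

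**Corollary 9.** *Let $p\to\infty$ and $p\le n$. Then $\kappa(n,p)=k$ w.h.p. if and only if $p=o(n^{1-1/m})$. If $p/n^{1-1/m}\to\infty$, then $\kappa(n,p)\to\infty$ in probability.*

In particular, for $p=\lfloor n^{a}\rfloor$ with $0<a<1$, the correct number of components is obtained w.h.p. exactly when $3r+d-1>1/(1-a)$.

### 4.2. Theoretical Analysis

We begin with the constant.

**Lemma 10.** *The set $\Omega$ has positive measure, and $\int_\Omega e^{-c|M|}<\infty$ for every $c>0$.*

*Proof.* The property in Lemma 1 survives invertible linear maps and positive rescaling of individual vectors. Stretch the vectors along a unit vector $e$ orthogonal to none of them, and renormalize. We obtain a set $T$ with the same property, consisting of two groups within $1/10$ of $e$ and $-e$. Each group has at least $r$ points.

By compactness, there is $c_0>0$ such that every unit vector $u$ has $\langle b,u\rangle\ge c_0$ for at least $r$ points $b\in T$. So $L<\infty$ whenever $S$ is close enough to the origin and $T$ is perturbed slightly. In these configurations $S\subset A_S$ and $T\subset A_T$. This proves positivity.

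Every configuration in $\Omega$ is admissible, and by Lemma 5 it has diameter $O(L)$. Those with $L\le1$ thus have finite measure. For integers $i,l\ge1$, consider those with $2^{i-1}<L^d\le2^i$ and $t\le l$. By Theorem 4(1), they have a spanning tree with $\Pi\le X:=Cl^m2^{-\varepsilon i}$.

Use the edge vectors of the tree as coordinates, and bound $\mathbf 1\{\Pi\le X\}$ by $(X/\Pi)^{1-\eta}$ with $\eta=\varepsilon/(2m)$. The measure of these configurations is at most
$$C'X^{1-\eta}2^{i(m-1)\eta}\le C''l^m2^{-\varepsilon i/2}.$$
Summing over $i$, the part of $\Omega$ with $t\le l$ has measure $O(l^m)$. This proves integrability. □

From now on, assume the scaling of Theorem 8, so that
$$q:=p/n\asymp p^{-1/(m-1)}.$$
The notation $\widetilde O$ hides fixed powers of $\log n$. Put $\rho=(C_0\log n/p)^{1/d}$ with $C_0$ large. The following events hold w.h.p., and we assume them in all geometric arguments.

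**(E1)** Each ball $B(x,\rho)$ with $x\in\mathcal M$ contains at least $r$ landmarks.

**(E2)** Each ball $B(x,\rho\log n)$ with $x\in\mathcal M$ contains $\widetilde O(1)$ landmarks.

**(E3)** If no data point chooses a given $r$-set of landmarks, then the points of $\mathcal M$ that would choose it have volume $\widetilde O(1/n)$.

The first two follow from Chernoff bounds on a net. For (E3), condition on the landmarks and take a union bound over at most $p^r$ sets, using the other $n-p$ points. By (E2), the factors hidden in $\lesssim$ are $\widetilde O(1)$ in every chart of radius $O(\rho)$.

**Lemma 11.** *Fix $h\ge1$, and let $X\ge n^{-O(1)}$. The probability that the landmarks carry a forest with $h$ edges, vertex set of diameter at most $4\rho\log n$, and $\Pi\le X$ is $\widetilde O(p^{h+1}X)$. If a vertex must lie within $\rho\log n$ of $\partial\mathcal M$, it is $\widetilde O(p^{h+1-1/d}X)$. The hidden power of $\log n$ depends only on $h$ and $d$.*

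*Proof.* A forest with $i$ nontrivial trees has $O(p^{h+i})$ labelings. Root each tree. Given the first root, each other root is close enough with probability $\widetilde O(1/p)$. The boundary condition costs a further $\widetilde O(p^{-1/d})$ for the first root.

Expose the other vertices after their parents. Conditionally on the past, each edge satisfies $\Pr\{\text{length}^d\le y\}\le Cy$. So $C^h\Pi$ stochastically dominates a product of $h$ independent uniform variables on $[0,1]$. Such a product is at most $y<1$ with probability at most $y(1+\log(1/y))^{h-1}$. A union bound finishes the proof. □

A component that meets $B(o,R)$ defines a split in the chart $(o,R)$. Its landmarks in the ball project to $S$, and the other landmarks in the ball project to $T$.

**Lemma 12.** *If $10\rho\le R=O(\rho)$, every such split has $|M\cap B(0,R/2)|=\widetilde O(1/n)$.*

*Proof.* Discard the points within $CR^2$ of $\partial H$ or within $CR^3$ of a bisector. Their volume is $\widetilde O(\rho^{d+1})=o(1/n)$, because $m-1>d$. By (C1), each remaining point is $\pi x$ for some $x\in\mathcal M$. By (E1) and (C2), $x$ would choose landmarks both inside and outside the component. No data point chooses such a set. There are $\widetilde O(1)$ such sets in the chart, so (E3) gives the bound. □

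**Lemma 13.** *There is a constant $K\ge1$ such that the following holds w.h.p. Each piece has a main component with a landmark within $K\rho$ of every point of that piece. Every other component, called* minor*, has diameter at most $K\rho$. No component meets two pieces.*

*Proof.* Landmarks chosen by one point are within $2\rho$ of each other, which gives the last claim.

Put $\delta=p^{-1/d}q^{1/(d+3)}$. Call a landmark *crowded* if another lies within distance $\delta$. Any $2h$ crowded landmarks in a ball of radius $\rho\log n$ yield a forest with $h$ edges of length at most $\delta$. By Lemma 11, this has probability $\widetilde O(pq^{dh/(d+3)})$, which tends to zero for a large fixed $h$. Assume that no such ball exists.

Suppose that landmarks $a,b$ satisfy $|a-b|\le3\rho$ and that $B(a,20\rho)$ contains no crowded landmark. Then $a$ and $b$ lie in the same component. Otherwise, Corollary 7 and Lemma 12 in the chart $(a,20\rho)$ would give $\delta^{d+2}/\rho^2=\widetilde O(1/n)$. But the left side equals $n^{-1}q^{-1/(d+3)}$ up to logarithmic factors.

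Now place a ball of radius $22\rho$ at every crowded landmark. Whenever two balls of radii $R,R'$ have intersecting triples, replace them by the ball of radius $4(R+R')$ about either center. A ball formed from $i$ initial balls has radius at most $22\cdot8^{i-1}\rho$. The first ball with $i\ge2h$ would have $i<4h$ and radius $O(\rho)$, contrary to our assumption. So the process ends with balls of radii between $22\rho$ and $O(\rho)$ whose triples are disjoint.

Take two landmarks in the same piece and outside the doubled balls. By (C3), a path between them can be rerouted to avoid the balls themselves. Take points along it at steps of at most $\rho$, and a nearest landmark to each. Consecutive landmarks are within $3\rho$ of each other and farther than $20\rho$ from every crowded landmark. They therefore lie in one component.

Thus all landmarks of a piece outside the doubled balls belong to one component, and by (E1) they come within $O(\rho)$ of every point of the piece. The doubled balls are more than $2\rho$ apart, so each other component lies in a single one of them. □

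Theorem 4 now shrinks the minor components from the spacing of the landmarks to the spacing of the data. Put
$$\Lambda=\big((\log n)^{C_1}/n\big)^{1/d},$$
where $C_1$ is a large constant.

**Lemma 14.** *W.h.p., for every minor component and every landmark $o$ within $\rho$ of it, the ball $B(o,100K\rho)$ misses $\partial\mathcal M$, and the split in the chart $(o,100K\rho)$ is admissible with $L\le\Lambda$.*

*Proof.* Each landmark chooses only landmarks of its own component, so the split is admissible. We have $S\subset B(0,2K\rho)$. By (C1) and (E1), every $x\in H$ with $|x|=25K\rho$ has $r$ projected landmarks within $2\rho$, and hence lies in $A_T$. Since the sets $U_s$ are star-shaped, $U\subset B(0,25K\rho)$. Thus $L=O(\rho)$, and Lemma 12 gives $t=\widetilde O(1/n)$.

If $H$ is a half-space, Theorem 4(2) gives a forest near $\partial\mathcal M$ with $m-2$ edges and $\Pi=\widetilde O(n^{-\sigma}p^{-(m-2-\sigma)})$. By Lemma 11, the probability that such a forest exists anywhere is
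$$\widetilde O(p^{1-1/d}q^\sigma)=\widetilde O\big(p^{(d-1)/d-\sigma/(m-1)}\big).$$
The exponent is negative. For $\sigma=m-2$, this follows from $m-1>d$. For $\sigma=rd$, it follows from
$$rd^2-(m-1)(d-1)=r(d^2-3d+3)-(d^2-3d+2)>0 .$$

If $H=\mathbb R^d$ and $L>\Lambda$, Theorem 4(1) gives a forest with $m-1$ edges and $\Pi\le n^{-(m-1)}(\log n)^{C-\varepsilon C_1}$. By Lemma 11, this has probability $O((\log n)^{C'-\varepsilon C_1})$. The constants $C,C'$ do not depend on $C_1$, so this tends to zero for large $C_1$. □

*Proof of Theorem 8.* Lemma 10 gives $0<\gamma<\infty$.

Let $S,T$ be disjoint sets of landmarks of sizes $r$ and $m-r$. Let $o$ be the member of $S\cup T$ with least index, and project at $o$. Call $(S,T)$ a *trap* if the following conditions hold:

- $S\cup T\subset B(o,10\Lambda)$, and $B(o,2\rho)$ misses $\partial\mathcal M$;
- the split of these $m$ projected points in $\mathbb R^d$ has $L\le\Lambda$;
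- no data point of $B(o,2\rho)$ projects into its mixed region.

*Step 1: two further events.* For fixed $i$, the expected number of $i$-sets of landmarks with diameter $O(\Lambda)$ is
$$O(p^i\Lambda^{d(i-1)})=\widetilde O(q^{i-m}).\tag{13}$$
The following events hold w.h.p.

**(E4)** No ball of radius $100\Lambda$ contains $m+1$ landmarks.

**(E5)** If $m$ landmarks lie within $10\Lambda$ of one of them, $o$, then their distances from any data point in $B(o,2\rho)$ are distinct, and projection at $o$ preserves their strict order.

Event (E4) follows from (13). For (E5), the expected number of such $m$-sets is $\widetilde O(1)$. By (C2), the probability that some data point outside a given set violates (E5) is $O(n\rho^{d+2})$. For a violation by three distinct points $x,a,b$ of the set, (2) requires $|\pi x-\pi a|^2-|\pi x-\pi b|^2=O(\Lambda^4)$. This reduces the bound (13) by a factor $O(\Lambda^2)$. Both factors are polynomially small.

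*Step 2: traps correspond to minor components.* Suppose that $(S,T)$ satisfies the first two conditions for a trap. A data point outside $B(o,2\rho)$ chooses nothing in $S$, by (E1). Neither does a data point in that ball projecting into $A_T$, by (E5). A data point projecting into $U$ is within $12\Lambda$ of $o$, so by (E4) it chooses only from $S\cup T$. By (E5), it chooses $S$ if it projects into $A_S$, and it chooses from both sets if it projects into $M$.

Consequently, the set $S$ of a trap is a minor component, and its data points lie in $B(o,12\Lambda)$. By (E4), $S$ determines $T$.

Conversely, take a minor component and one of its landmarks $s$. Lemmas 14 and 5 give $r$ landmarks of the component, including $s$, and $m-r$ landmarks outside it, all within $5\Lambda$ of $s$. Call these sets $S$ and $T$, and let $o$ be their member with least index.

Apply Lemma 14 at $o$. By (E4), discarding all other landmarks does not change $U_a\cap B(a,2\Lambda)$ for $a\in\pi S$. Since these sets are star-shaped, the split of the $m$ points also has $L\le\Lambda$. A data point projecting into its mixed region would link the component to $T$, so there is none. Hence $(S,T)$ is a trap, and $S$ is the whole component.

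Thus w.h.p. $\kappa(n,p)-k$ equals the number of traps.

*Step 3: counting traps.* There are $(1+o(1))p^m/(r!(m-r)!)$ possible pairs of index sets. Fix one, condition on $o$, and write the other projected points as $(nf(o))^{-1/d}y$. Each of these $m-1$ points has probability element $(1+o(1))\,dy/n$.

Let $t$ be the mixed volume of the rescaled configuration. The other $n-m$ data points avoid the mixed region with probability
$$\big(1-(1+o(1))t/n\big)^{n-m},$$
uniformly under the first two conditions for a trap. This tends to $e^{-t}$ and is at most $e^{-t/2}$ for large $n$. The remaining conditions converge almost everywhere to membership in $\Omega$, up to translation. By Lemma 10, dominated convergence, and $\int f=1$, the expected number of traps tends to $\gamma\tau$.

For the $h$th factorial moment, first consider ordered $h$-tuples with disjoint index sets. For distinct base points, the neighborhoods are eventually disjoint, so the limit factorizes. The avoidance probability is at most $\exp(-\sum_it_i/(2h))$, which is integrable by Lemma 10. These tuples contribute $(\gamma\tau)^h+o(1)$.

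Next, two traps $(S,T)$ and $(S',T')$ on the same $m$ points must coincide. They use the same projection, and every distant point lying on no bisector has its $r$ nearest points in $T\cap T'$. So the open set $U$ of the split $(S\cup S',T\cap T')$ is bounded, and Lemma 5 gives $|T\cap T'|\ge m-r$.

In every remaining tuple, therefore, some class of overlapping traps has more than $m$ landmarks. By (13), that class contributes $\widetilde O(q)$, and each other class contributes $\widetilde O(1)$. These tuples are negligible. All factorial moments converge to those of $\mathrm{Poisson}(\gamma\tau)$, which proves (12). □

*Proof of Corollary 9.* For fixed landmarks, adding data points can only merge components. So $\kappa(n,p)$ is nonincreasing in $n$. Put $n_\tau=\lceil(p^m/\tau)^{1/(m-1)}\rceil$. Event (E1) for $n_\tau$ concerns only the landmarks and implies $\kappa(n,p)\ge k$ for every $n$.

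If $p^m/n^{m-1}\to0$, compare with $n_\tau\le n$ and let $\tau\to0$. If the ratio tends to infinity, compare with $n_\tau\ge n$ and let $\tau\to\infty$. Along a subsequence with a finite positive limit $\tau$, we have $\Pr\{\kappa=k\}\to e^{-\gamma\tau}<1$. □

## 5. Landmark-Based Graph with Farthest-Point Landmarks

In this section, we show that keeping the landmarks apart removes the polynomial obstruction. We use the farthest-point traversal of Gonzalez [17], which also serves for landmark selection in witness complexes [13]. It starts from any data point and repeatedly adds the data point farthest from the current landmarks. Its cost $O(npd')$ is the same as that of computing $\mathbf Z$ directly.

**Theorem 15.** *There is $c=c(\mathcal M,f,r)>0$ such that, if $p\to\infty$ and $p\le cn/\log n$, the graph built from farthest-point landmarks has exactly $k$ components w.h.p.*

*Proof.* W.h.p. every point of $\mathcal M$ is within $\eta=(C\log n/n)^{1/d}$ of a data point. Let $\delta$ be the largest distance from a data point to the landmark set. By the selection rule, the landmarks are at least $\delta$ apart, so $\delta=O(p^{-1/d})\to0$. The $p$ balls of radius $\delta+\eta$ about them cover $\mathcal M$, so $\delta+\eta\ge c'p^{-1/d}$. For small $c$, it follows that $\eta/\delta=O(c^{1/d})$ and $\eta\le\delta$.

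Every $x\in\mathcal M$ has $r$ landmarks within $5r\delta$. Indeed, points of its piece at distances $0,5\delta,\dots,5(r-1)\delta$ from $x$ have distinct landmarks within $2\delta$. In particular, each piece has landmarks, and no component meets two pieces.

Suppose that a piece contains two components. Since it is connected, there are landmarks $a,b$ in different components with $|a-b|\le4\delta$. Consider the split given by the component of $a$ in the chart $(a,20r\delta)$. It has $N=O(1)$, so Corollary 7 gives
$$|M\cap B(0,8\delta)|\ge c''\delta^d,\tag{14}$$
where $c''>0$ does not depend on $c$.

Up to a null set, the bisectors divide this region into $O(1)$ convex cells. Each has inradius $O(\eta+\delta^2)$. Otherwise, by (C1) and (C2), a data point projecting near the center of its inscribed ball would link two components. By Lemma 2(1), the total volume of the cells is $O((\eta+\delta^2)\delta^{d-1})$. This contradicts (14) for small $c$ and large $p$. □

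## 6. Conclusion

With a fixed number $r$ of nearest landmarks, random landmark-based graphs keep the true clusters connected w.h.p. exactly when $p=o(n^{1-1/(3r+d-1)})$. At the threshold, a Poisson number of small components appears, with a mean that depends on the data distribution only through its intrinsic dimension. Hence the limit $p\to n$ with fixed $r$ passes through a regime in which the Laplacian has unboundedly many spurious null vectors. Farthest-point selection avoids them up to order $n/\log n$ landmarks.

The results are asymptotic and concern exact zero eigenvalues. They do not bound the spectral gap below the threshold. They also leave open growing $r$ and domains with corners, where Theorem 4(2) does not apply.
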